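# Constraint partitioning for chance constrained programs: guarantees for every modular cost metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of the scenario approach can be lowered by splitting the rows of a chance constraint into blocks that are sampled separately. Frick, Sessa, Wood and Kamgarpour gave a $(2-2/r)^2$-approximation for the best partition of $r$ rows when a certain block cost is submodular, and left the general case open. We give a polynomial-time $1.545$-approximation for every monotone modular cost metric, and show that there is no approximation scheme unless P = NP. We then show that this hardness can be bypassed. For violation levels up to $1/5$, the same algorithm finds a scenario program that has the required probabilistic guarantee and costs no more than the exact optimum of the partitioning problem. The proof rests on a joint violation bound in which each block is charged only for the support rank that it adds to the preceding blocks. Finally, for additive metrics, one partition is asymptotically optimal among all partitions and sample sizes that are valid for the given support structure.

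*Keywords:* chance constrained optimization; scenario approach; submodular functions; approximation algorithms.

## 1 Introduction

A chance constrained program (CCP) asks for a decision that violates an uncertain constraint with probability at most $\epsilon$. The scenario approach [2] enforces the constraint on finitely many samples and returns such a decision with confidence $1-\beta$, whatever the distribution. The sampled program can be large, so it pays to use the structure of the constraint.

In [3], several constraints are sampled separately, each according to its support rank. In [4], violation levels are allocated over a fixed splitting of a joint constraint. Frick et al. [1] also optimize the splitting. They prove that the support rank is submodular and give a $(2-2/r)^2$-approximation when a derived block cost $\gamma$ is submodular. Using the later $4/3$-approximation for monotone submodular partitioning [5] in their method gives $16/9$ under the same hypothesis. This hypothesis forces the trivial partition to be optimal (Section 2.2). We know of no earlier constant-factor guarantee for the instances on which partitioning helps.

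On the probabilistic side, [6] exploits the fact that separately sampled constraints share one budget of support constraints. Recently, [7] obtained collective risk certificates for non-degenerate multi-criteria problems, and [8] derived mixed-moment laws for several risks. Our violation bound belongs to this line of work and builds on the moment method of [2]. It uses a whole chain of support ranks, which is what allows us to optimize the partition and the sample sizes together.

We make the following contributions.

1) We approximate the partitioning problem of [1] within $1.545$ for every metric allowed there (Theorem 2(a)). This settles the case left open in [1]. Some constant loss is unavoidable unless P = NP (Theorem 3).

2) We bound the total violation probability by an explicit sum of exponential variables, without assuming non-degeneracy (Theorem 1). For $\epsilon\le1/5$, this yields in polynomial time a valid scenario program whose cost is at most the *optimal* value of the partitioning problem (Theorem 2(b)).

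3) For additive metrics, we compare with all valid sample sizes, however they are certified. A partition that does not depend on $\epsilon$ or $\beta$ is optimal up to a factor that tends to one as $\epsilon,\beta\to0$, uniformly in the problem size (Theorem 4).

Two combinatorial tools are borrowed. The principal chain of a submodular function is classical [9]. Rounding to a geometric grid comes from lot sizing with submodular costs [10], and its randomly shifted form from [11].

**Notation.** We put $q=1-1/e$ and $\bar\epsilon=-\ln(1-\epsilon)$. The variables $E_1,E_2,\dots$ are independent exponentials with mean one. For $t\in\mathbb R_+^d$ we write $X_t=\sum_l t_lE_l$. Running times count evaluations of set functions and operations on real numbers.

## 2 Partitioned scenario programs

**Problem 1 (Mixed-integer convex CCP).**
$$\min_{(x,y)\in\mathcal V}c^\top x\quad\text{s.t.}\quad\mathbb P[f(x,y,w)\le0]\ge1-\epsilon .$$

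Here $\mathcal V\subset\mathbb R^n\times\{0,1\}^b$ is compact, with convex sections $\mathcal V_y$. The rows $f_j$, $j\in\mathcal J=\{1,\dots,r\}$, are finite and convex in $x\in\mathbb R^n$. As in [1], we take $\epsilon\in(0,1)$ and $\beta\in(0,1/e)$, so that
$$\ell:=\ln(2^b/\beta)>1 .$$

### 2.1 Designs and their cost

Let $U_j$ be the orthogonal complement of the directions along which $f_j(\cdot,y,w)$ is constant for all $y,w$. We assume that every row involves $x$, that is, $U_j\ne\{0\}$. The *support rank* [1,3] of $\mathcal A\subseteq\mathcal J$ is
$$\rho(\mathcal A)=\dim\textstyle\sum_{j\in\mathcal A}U_j .$$
It is monotone and submodular. We put $d=\rho(\mathcal J)$.

A *design* is an ordered partition $\mathbf P=(\mathcal P_1,\dots,\mathcal P_P)$ of $\mathcal J$ with positive integers $\mathbb K=(K_1,\dots,K_P)$. Its scenario program minimizes $c^\top x$ over $\mathcal V$, enforcing the rows of $\mathcal P_i$ at $K_i$ samples of $w$. All samples are independent.

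**Assumption 1.** For each $y$ with $\mathcal V_y\neq\emptyset$ and all sample sizes, the program with $y$ fixed is almost surely feasible. The program of the design under consideration almost surely has a unique solution $(x^\star,y^\star)$.

The first part is [3, Assumption 2.4] for each binary configuration. In [1], feasibility is stated only for the mixed-integer program, but the convex theory is applied to each $y$. We need Assumption 1 only for probabilistic statements, and as usual we take measurability for granted.

Let $V^\star$ be the probability that $(x^\star,y^\star)$ violates some row at a fresh sample. Let $V_i^\star$ be the same probability for the rows of $\mathcal P_i$. A design is *valid* if
$$\Pr[V^\star>\epsilon]\le\beta$$
for every instance that has the given $b$ and $U_1,\dots,U_r$ and satisfies Assumption 1.

The *cost* of a design is $C(\mathbf P,\mathbb K)=\sum_iK_i\nu(\mathcal P_i)$. As in [1], the metric $\nu$ is non-negative, monotone, modular and positive on singletons. Thus
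$$\nu(\mathcal A)=\nu_0+\mu(\mathcal A),$$
with $\nu_0\ge0$ and $\mu\ge0$ additive. Counts of rows, non-zeros and floating point operations have $\nu_0=0$. Counting samples corresponds to $\nu\equiv1$.

### 2.2 The partitioning problem

Let $\lambda_P=\ell-1+\ln P$. In [1], block $i$ receives a violation level $\epsilon_i$ and the explicit sample size $(\lambda_P+\rho(\mathcal P_i))/(q\epsilon_i)$.

**Problem 2 (Partitioning problem [1]).**
$$N^\star=\min_{\mathbf P,\,\epsilon_i>0}\ \sum_{i=1}^P\frac{\lambda_P+\rho(\mathcal P_i)}{q\epsilon_i}\,\nu(\mathcal P_i)\quad\text{s.t.}\quad\sum_i\epsilon_i\le\epsilon .$$

Define
$$\gamma_P(\mathcal A)=\sqrt{(\lambda_P+\rho(\mathcal A))\,\nu(\mathcal A)},\qquad\Gamma(\mathbf P)=\sum_i\gamma_P(\mathcal P_i).$$
By the Cauchy–Schwarz inequality, the best levels for $\mathbf P$ are $\epsilon_i=\epsilon\gamma_P(\mathcal P_i)/\Gamma(\mathbf P)$, and they give the value $\Gamma(\mathbf P)^2/(q\epsilon)$. Hence $N^\star=(\Gamma^\star)^2/(q\epsilon)$, where $\Gamma^\star=\min_{\mathbf P}\Gamma(\mathbf P)$.

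The guarantee of [1] requires the functions $\gamma_P$ to be submodular. They are then subadditive, so $\Gamma(\mathbf P)\ge\gamma_P(\mathcal J)\ge\gamma_1(\mathcal J)$, and the trivial partition is optimal.

### 2.3 A joint violation bound

For an ordered partition, put
$$d_0=0,\qquad d_i=\rho(\mathcal P_1\cup\dots\cup\mathcal P_i),\qquad\delta_i=d_i-d_{i-1}.$$
The *marginal rank* $\delta_i$ is at most $\rho(\mathcal P_i)$. For $1\le l\le d$, let $i(l)$ be the first index with $d_{i(l)}\ge l$. Finally, let $Y_i=-\ln(1-V_i^\star)$, so that $V^\star\le\sum_iV_i^\star\le\sum_iY_i$.

**Theorem 1.** *Let Assumption 1 hold and let $K_i\ge d_i$ for all $i$. Suppose that the positive numbers $\omega_1,\dots,\omega_P$ and $t_1,\dots,t_d$ satisfy*
$$t_l\ge\frac{\omega_i}{K_i-l+1}\quad\text{whenever }l\le d_i. \tag{1}$$
*Then, for every $z\in\mathbb R$,*
$$\Pr\Big[\sum_i\omega_iY_i>z\Big]\le2^b\Pr[X_t>z].$$

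**Proof.** See Appendix B.1. ∎

For one block and $b=0$, the choice $\omega_1=1$, $t_l=1/(K_1-l+1)$ recovers the exact bound of [2]. For $K_1\le\dots\le K_P$ we may take $\omega_i=1$ and $t_l=1/(K_{i(l)}-l+1)$. The next result shows that these coefficients are close to the best possible.

**Proposition 1.** *Given a design, let $t_l=1/K_{i(l)}$ and $\psi=\Pr[X_t>\bar\epsilon]$. There is an instance with the given $b$ and $U_1,\dots,U_r$ that satisfies Assumption 1 and has*
$$\Pr[V^\star>\epsilon]=1-(1-\psi)^{2^b}.$$

**Proof.** See Appendix B.2. ∎

To compare with Problem 2, we need an explicit form of Theorem 1. Put $\bar\lambda_1=\ell-1$, and $\bar\lambda_P=\ell-1/2$ for $P\ge2$. Then $0<\bar\lambda_P\le\lambda_P$.

**Proposition 2.** *Let $\epsilon\le1/5$. If real numbers $0<k_1\le\dots\le k_P$ satisfy*
$$\sum_{i=1}^P\frac{\bar\lambda_P+\delta_i}{k_i}\le q\epsilon, \tag{2}$$
*then the design with $K_i=\lfloor k_i\rfloor$ is valid.*

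**Proof.** See Appendix B.3. ∎

Compared with the sample sizes in Problem 2, ranks are replaced by marginal ranks, the growth in $\ln P$ disappears, and the sizes may be rounded down.

## 3 Efficient partitioning along a chain

We show that it suffices to cut a single chain of row sets, which depends only on $\rho$ and $\nu$.

### 3.1 The principal chain of the support rank

Let $\Lambda$ be the least concave function on $[0,d]$ with $\Lambda(\rho(\mathcal A))\ge\mu(\mathcal A)$ for all $\mathcal A\subseteq\mathcal J$. It is piecewise linear and non-decreasing, with $\Lambda(0)=0$ and $\Lambda(d)=\mu(\mathcal J)$. Denote its breakpoints, including the endpoints, by $0=p_0<\dots<p_m=d$.

**Lemma 1 (cf. [9]).** *There are sets $\emptyset=\mathcal C_0\subset\dots\subset\mathcal C_m=\mathcal J$ with $\rho(\mathcal C_h)=p_h$ and $\mu(\mathcal C_h)=\Lambda(p_h)$. They can be found by computing the largest minimizers of at most $2r$ submodular functions.*

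**Proof.** See Appendix A.1. ∎

We call these sets the *principal chain*. A *chain partition* consists of the successive differences, in order, of a subchain that contains $\emptyset$ and $\mathcal J$. The next lemma moves an arbitrary chain onto the principal one.

**Lemma 2.** *Let $\emptyset=\mathcal A_0\subseteq\dots\subseteq\mathcal A_Q=\mathcal J$ and $0<k_1\le\dots\le k_Q$. There is a random sequence $\emptyset=\mathcal A'_0\subseteq\dots\subseteq\mathcal A'_Q=\mathcal J$ of members of the principal chain such that $\mathbb E\rho(\mathcal A_i')=\rho(\mathcal A_i)$ for all $i$, and*
$$\mathbb E\sum_ik_i\,\nu(\mathcal A'_i\setminus\mathcal A'_{i-1})\le\sum_ik_i\,\nu(\mathcal A_i\setminus\mathcal A_{i-1}).$$

**Proof.** Draw one uniform $\zeta\in(0,1)$. Write $\rho(\mathcal A_i)=(1-s)p_{h-1}+sp_h$ with $s\in[0,1]$. Set $\mathcal A'_i=\mathcal C_h$ if $\zeta<s$, and $\mathcal A'_i=\mathcal C_{h-1}$ otherwise.

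This rule is monotone in $\rho(\mathcal A_i)$, so the sets are nested. It preserves the expected rank and gives $\mathbb E\mu(\mathcal A_i')=\Lambda(\rho(\mathcal A_i))\ge\mu(\mathcal A_i)$. The claim follows by applying to both sequences the identity
$$\sum_ik_i\nu(\mathcal A_i\setminus\mathcal A_{i-1})=\nu_0\sum_ik_i+k_Q\mu(\mathcal J)-\sum_{i<Q}(k_{i+1}-k_i)\mu(\mathcal A_i).\qquad∎$$

### 3.2 Solving the partitioning problem

The counterpart of $\Gamma$ for condition (2) is
$$\bar\Gamma(\mathbf P)=\sum_i\sqrt{(\bar\lambda_P+\delta_i)\,\nu(\mathcal P_i)} .$$
We call $\mathbf P$ *ascending* if $(\bar\lambda_P+\delta_i)/\nu(\mathcal P_i)$ is non-decreasing in $i$.

> **Algorithm 1 (Chain partitioning).**
>
> 1. Compute the principal chain.
> 2. Find a chain partition $\mathbf P^a$ that minimizes $\Gamma$. Return it with its best violation levels.
> 3. Find an ascending chain partition $\mathbf P^b$ that minimizes $\bar\Gamma$. Return it with the sample sizes $K_i=\lfloor k_i\rfloor$, where
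> $$k_i=\frac{\bar\Gamma(\mathbf P^b)}{q\epsilon}\sqrt{\frac{\bar\lambda_P+\delta_i}{\nu(\mathcal P^b_i)}}.$$

Our main result is the following.

**Theorem 2.** *For every metric $\nu$, Algorithm 1 is deterministic, runs in time polynomial in $r$, and has the following guarantees.*

*(a) Step 2 returns a feasible solution of Problem 2 with value at most $\alpha N^\star$, where*
$$\alpha=\min_{u>0}\frac{e^u-1}{u^2}<1.545 .$$
*If the functions $\gamma_P$ are submodular, this solution is optimal.*

*(b) If $\epsilon\le1/5$, Step 3 returns a valid design with $C(\mathbf P^b,\mathbb K)\le N^\star$.*

**Proof.** *Running time.* Step 1 is polynomial by Lemma 1 and [12]. Chain partitions are the increasing paths from $0$ to $m$, where the arc $(g,h)$ stands for the block $\mathcal C_h\setminus\mathcal C_g$. For fixed $P$, both objectives are sums of arc lengths, and being ascending is a condition on consecutive arcs. Steps 2 and 3 are therefore solved by dynamic programming over the last arc and the number of arcs used, for each $P\le m$.

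For both guarantees, fix an optimal partition with $P$ blocks. Put
$$\gamma_i=\gamma_P(\mathcal P_i),\qquad\kappa_i=\sqrt{(\lambda_P+\rho(\mathcal P_i))/\nu(\mathcal P_i)},$$
and order the blocks so that $\kappa_1\le\dots\le\kappa_P$. Then
$$\lambda_P+\rho(\mathcal P_i)=\gamma_i\kappa_i,\qquad\nu(\mathcal P_i)=\gamma_i/\kappa_i,\qquad\sum_i\gamma_i=\Gamma^\star. \tag{3}$$

*Part (a).* Fix $u>0$ and consider the grid $G=\{e^{u(j+\xi)}:j\in\mathbb Z\}$, with $\xi$ uniform on $[0,1)$. For $\kappa>0$, let $\tilde\kappa$ be the least grid point that is at least $\kappa$. Since $\ln(\tilde\kappa/\kappa)$ is uniform on $[0,u)$,
$$\mathbb E\tilde\kappa=\frac{e^u-1}{u}\,\kappa,\qquad\mathbb E\sum_{g\in G,\ g\ge\kappa}\frac1g=\frac1{u\kappa}. \tag{4}$$
Let $g_1<\dots<g_Q$ be the distinct values among the $\tilde\kappa_i$, so that $Q\le P$. Let $\mathcal A_h$ be the union of the blocks with $\kappa_i\le g_h$, let $\mathcal A_0=\emptyset$, and put
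$$R=\sum_{h=1}^Q\frac{\lambda_P+\rho(\mathcal A_h)}{g_h},\qquad T=\sum_{h=1}^Qg_h\,\nu(\mathcal A_h\setminus\mathcal A_{h-1}).$$
Subadditivity and (3) give
$$\lambda_P+\rho(\mathcal A_h)\le\sum_{i:\,\kappa_i\le g_h}\gamma_i\kappa_i,\qquad T\le\sum_i\gamma_i\tilde\kappa_i/\kappa_i .$$
By (4),
$$\mathbb ER\le\frac{\Gamma^\star}{u},\qquad\mathbb ET\le\frac{e^u-1}{u}\,\Gamma^\star .$$

Conditionally on $\xi$, apply Lemma 2 to the sets $\mathcal A_h$ and the numbers $g_h$. The corresponding sums $R'$ and $T'$ obey the same two bounds in expectation. The non-empty differences of the sets $\mathcal A'_h$ form a chain partition $\mathbf P'$. It has at most $P$ blocks, so its logarithmic term is at most $\lambda_P$. Hence
$$\Gamma(\mathbf P')\le\sum_h\sqrt{(\lambda_P+\rho(\mathcal A'_h))\,\nu(\mathcal A'_h\setminus\mathcal A'_{h-1})}\le\sqrt{R'T'} .$$
It follows that
$$\Gamma(\mathbf P^a)^2\le\big(\mathbb E\sqrt{R'T'}\big)^2\le\mathbb ER'\;\mathbb ET'\le\frac{e^u-1}{u^2}(\Gamma^\star)^2 .$$
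The choice $u=1.6$ shows that $\alpha<1.545$. The claim for submodular $\gamma_P$ holds because the trivial partition is a chain partition.

*Part (b).* For an ordered partition $\mathbf Q$ with $Q$ blocks and a positive non-decreasing vector $k$, put
$$\Phi(\mathbf Q,k)=\sum_{i=1}^Q\Big(\frac{\bar\lambda_Q+\delta_i}{k_i}+k_i\nu(\mathcal Q_i)\Big),$$
where the $\delta_i$ are the marginal ranks of $\mathbf Q$. By (3), the optimal partition with $k=\kappa$ has $\Phi\le2\Gamma^\star$.

Apply Lemma 2 to the sets $\mathcal P_1\cup\dots\cup\mathcal P_i$. The sum $\sum_i\delta_i/\kappa_i$ is linear in their ranks, so its expectation is unchanged. Deleting empty blocks does not increase $\Phi$. Thus $\Phi\le2\Gamma^\star$ for some chain partition and some non-decreasing $k$.

Now minimize $\Phi$ over all such pairs. The minimum is attained, because $\Phi\to\infty$ when some $k_i$ tends to $0$ or $\infty$. Take a minimizer $(\mathbf Q,k)$ with the fewest blocks. If $k_i=k_{i+1}$, merging these two blocks would not increase $\Phi$. So $k$ is strictly increasing, and the partial derivatives of $\Phi$ vanish:
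$$k_i^2=(\bar\lambda_Q+\delta_i)/\nu(\mathcal Q_i).$$
Hence $\mathbf Q$ is ascending and $2\bar\Gamma(\mathbf Q)=\Phi(\mathbf Q,k)\le2\Gamma^\star$. This proves $\bar\Gamma(\mathbf P^b)\le\Gamma^\star$.

The numbers $k_i$ in Step 3 are non-decreasing and satisfy (2) with equality. By Proposition 2 the design is valid. Its cost is at most $\bar\Gamma(\mathbf P^b)^2/(q\epsilon)\le N^\star$. ∎

### 3.3 Limits on further improvement

The factor in Theorem 2(a) cannot be brought arbitrarily close to one.

**Theorem 3.** *Fix $\epsilon$ and $\beta$. There is $\eta>0$ such that approximating Problem 2 within $1+\eta$ is NP-hard. This holds even when $b=0$, $\nu(\mathcal A)=|\mathcal A|$, and every $U_j$ is a coordinate subspace.*

**Proof.** See Appendix A.2. ∎

This is consistent with Theorem 2(b). The design found there certifies $V^\star\le\epsilon$ directly, without assigning a violation level to each block, so it need not be a solution of Problem 2.

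We next compare with *all* valid designs, including those obtained from the implicit binomial bound in [1]. Let
$$\Psi(t)=\min_z\big\{z+e^\ell\,\mathbb E\max(X_t-z,0)\big\}$$
be the conditional value at risk of $X_t$ [13]. It is convex, symmetric and positively homogeneous in $t$. It is at least the mean $\sum_lt_l$, and $\Pr[X_t>\Psi(t)]\le e^{-\ell}$.

Let $\mathbf G$ be the partition with blocks $\mathcal G_h=\mathcal C_h\setminus\mathcal C_{h-1}$. For $u\in\mathbb R^m$, let $t(u)\in\mathbb R^d$ repeat each $u_h$ exactly $p_h-p_{h-1}$ times.

**Theorem 4.** *Let $\nu_0=0$, and let $u$ solve the convex program*
$$\min\ \sum_h\frac{\nu(\mathcal G_h)}{u_h}\quad\text{s.t.}\quad u_1\ge\dots\ge u_m>0,\quad\Psi(t(u))\le\epsilon. \tag{5}$$
*Then $\mathbf G$ with $K_h=\lceil1/u_h\rceil+p_h-1$ is valid. Its cost is at most*
$$(1+\epsilon)\,\frac{\bar\epsilon}{\epsilon}\cdot\frac{\ell+1}{\ell-1/4}$$
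*times the cost of any valid design.*

**Proof.** Condition (1) holds with $\omega_h=1$ and $t=t(u)$. By Theorem 1, $\Pr[V^\star>\epsilon]\le2^be^{-\ell}=\beta$. Moreover, $p_hu_h\le\sum_lt_l(u)\le\epsilon$, so $K_h\le(1+\epsilon)/u_h$. It remains to bound the value of (5).

Take any valid design $(\mathbf P,\mathbb K)$, order it so that $K_1\le\dots\le K_P$, and put $t_l=1/K_{i(l)}$. Summation by parts, as in Lemma 2, gives
$$C(\mathbf P,\mathbb K)\ge\sum_iK_i\big(\Lambda(d_i)-\Lambda(d_{i-1})\big)=\sum_{l=1}^d\frac{\Lambda(l)-\Lambda(l-1)}{t_l}. \tag{6}$$

By Proposition 1, $2^b\psi\le-\ln(1-\beta)\le e^{1/4}\beta$, where we used $\beta<1/e$. Thus $\Pr[X_t>\bar\epsilon]\le e^{-\ell'}$, with $\ell'=\ell-1/4$. The variable $X_t$ has a log-concave density, so $s\mapsto-\ln\Pr[X_t>s]$ is convex. This function vanishes at zero, and therefore
$$\Pr[X_t>s]\le e^{-s\ell'/\bar\epsilon}\quad\text{for }s\ge\bar\epsilon.$$
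Taking $z=\bar\epsilon\ell/\ell'$ in the definition of $\Psi$ gives $\Psi(t)\le\bar\epsilon(\ell+1)/\ell'$.

Let $\bar u_h$ be the average of $t_l$ over $p_{h-1}<l\le p_h$. These averages are non-increasing, and $\Psi(t(\bar u))\le\Psi(t)$ by symmetry and convexity. On that range of $l$, the increments of $\Lambda$ equal $\nu(\mathcal G_h)/(p_h-p_{h-1})$. Jensen's inequality and (6) give
$$\sum_h\nu(\mathcal G_h)/\bar u_h\le C(\mathbf P,\mathbb K).$$
With $D=\bar\epsilon(\ell+1)/(\epsilon\ell')$, the vector $\bar u/D$ is feasible for (5) and has value at most $D\,C(\mathbf P,\mathbb K)$. ∎

## 4 Case studies

The two examples below are computed from the formulas above. We do not report solver times.

### 4.1 Production planning

Take the production model of [1] with 40 products, 300 machines, $\epsilon=0.1$ and $\beta=10^{-3}$, and let $\nu$ count non-zeros. The machine rows share a subspace of dimension 40 and have total cost 12000. The objective row has rank 81 and cost 81.

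The principal chain separates these two groups. Some optimal partition keeps the machine rows together, by the concavity argument in Appendix A.2, so Step 2 is exact here.

| Method | Cost |
|---|---|
| Trivial partition in Problem 2 | $1.661\times10^7$ |
| Optimum $N^\star$ of Problem 2 | $1.095\times10^7$ |
| Step 3, with $\mathbb K=(795,\,9781)$ | $1.033\times10^7$ |

### 4.2 Nested constraints

Let $U_1\subset\dots\subset U_r$, as in a multi-stage problem, with $\dim U_j=2^j$, $\nu_0=0$ and $\nu(\{j\})=2^{-j}$.

For any partition, $2\sum_i\sqrt{\rho(\mathcal P_i)\nu(\mathcal P_i)}$ is the minimum of $\sum_i(\rho(\mathcal P_i)/k_i+k_i\nu(\mathcal P_i))$ over $k>0$. Fix a minimizing $k$. Move each row to the block of least $k_i$ among those whose subspace contains its own, breaking ties consistently. This does not increase the sum, and it turns the blocks into intervals.

An interval of $s$ rows has $\rho\nu=2^s-1\ge3s^2/4$. Hence $\Gamma^\star\ge r\sqrt3/2$. On the other hand, the singletons form an ascending chain partition with $\bar\Gamma=r/\sqrt2+O(1)$ for fixed $\ell$. As $r\to\infty$, the design of Step 3 therefore costs at most $(2/3+o(1))N^\star$.

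## 5 Conclusions

The partitioning problem of [1] has a $1.545$-approximation for every monotone modular metric, and no approximation scheme unless P = NP. Once the violations of the blocks are bounded jointly, a valid design that costs at most the optimum of that problem can be found in polynomial time. For additive metrics, the principal chain is asymptotically optimal among all valid designs.

We have not determined the exact approximation threshold of Problem 2. We also do not know whether Theorem 2(b) needs the restriction $\epsilon\le1/5$.

## Appendix A Combinatorial proofs

### A.1 Proof of Lemma 1

For $\tau>0$, the minimizers of the submodular function $\tau\rho-\mu$ are closed under union. Let $\mathcal C(\tau)$ be the largest one. If $\tau>\tau'$, $\mathcal A=\mathcal C(\tau)$ and $\mathcal A'=\mathcal C(\tau')$, then
$$\mu(\mathcal A\setminus\mathcal A')\ge\tau\big(\rho(\mathcal A)-\rho(\mathcal A\cap\mathcal A')\big)\ge\tau'\big(\rho(\mathcal A\cup\mathcal A')-\rho(\mathcal A')\big).$$
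So $\mathcal A\cup\mathcal A'$ is a minimizer for $\tau'$, and hence $\mathcal A\subseteq\mathcal A'$.

For $h<m$, choose a slope $\tau>0$ that supports $\Lambda$ only at $p_h$, and put $\mathcal C_h=\mathcal C(\tau)$. This is the largest set with $\rho=p_h$ and $\mu=\Lambda(p_h)$. Put $\mathcal C_m=\mathcal J$. These sets form the required chain.

To compute it, use the standard chord search, starting from $\emptyset$ and $\mathcal J$. Given $\mathcal C_g\subset\mathcal C_h$, let $\tau$ be the slope of the chord of $\Lambda$ from $p_g$ to $p_h$. If $\mathcal C_g$ minimizes $\tau\rho-\mu$, then $h=g+1$. Otherwise $\tau>0$ and $\mathcal C(\tau)$ is a member of the chain strictly between the two, and we recurse on both sides. This takes $2m-1\le2r$ minimizations. ∎

### A.2 Proof of Theorem 3

It is NP-hard to approximate the vertex cover number $\tau$ of a cubic graph within some constant greater than one [14]. After removing components equal to $K_4$, we can properly colour the vertices with $0,1,2$ in polynomial time, by Brooks' theorem [15]. Let $s$ be the number of edges, so that $s/3\le\tau\le s$. Give each edge the colour missing from its endpoints. We call the vertices and edges *items*.

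*The instance.* Fix a multiple $B\ge64$ of 8 and put $M=B^3s$. Create $M/2$ common variables, and $2B\cdot16^i$ variables for each item of colour $i$. There are at most $1024Bs\le M/2$ item variables. The rows are as follows.

- Each edge has one row. It involves the common variables and the variables of the edge and of its two endpoints.
- For $i=0,1,2$, *anchor* $i$ consists of $16^{-i}M$ rows on the same $16^iM$ variables. These are the common variables, the variables of all items of colour other than $i$, and private variables that make up the total.

Each row is a linear inequality with independent uniform coefficients on its variables. Thus $\rho$ counts the variables involved.

Some optimal partition splits no anchor. Indeed, if two blocks contain rows of the same anchor, then $\Gamma$ is concave in the number of these rows moved from one block to the other. One of the two extreme moves does not increase $\Gamma$, since at an extreme the ranks and the number of blocks can only fall. We may repeat this until no anchor is split.

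*Lower bound.* A block with two anchors contributes at least $4M$ to $\Gamma$. A block with no anchor and $s'$ edge rows contributes at least $\sqrt{Ms'/2}\ge Bs'$.

Consider a block that consists of anchor $i$ and $s_i$ edge rows. If these edge rows involve $z_i\le s_i$ items of colour $i$, then
$$\rho=16^i(M+2Bz_i),\qquad\nu=16^{-i}(M+16^is_i). \tag{7}$$
Since $\sqrt{1+2a}\ge1+a-a^2/2$ for $a\geq 0$, this block contributes at least $M+(B-1)z_i$.

If the anchors lie in different blocks, take the items counted by the $z_i$ and the edges in blocks without an anchor. Replacing each edge among them by an endpoint gives a vertex cover. In all cases, therefore,
$$\Gamma^\star\ge3M+(B-1)\tau .$$

*Upper bound.* Take a minimum cover. Put each edge with the anchor whose colour is that of a covering endpoint. Then $\sum_iz_i\le\tau$. By (7) and the arithmetic–geometric mean inequality,
$$\Gamma^\star\le3M+B\tau+128s+\tfrac32\lambda_3\le3M+\big(B+384+\tfrac32\lambda_3\big)\tau .$$

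A $(1+B^{-3})$-approximation to Problem 2 gives a number $\Gamma$ with $\Gamma^\star\le\Gamma\le(1+B^{-3})\Gamma^\star$. Since $M\le3B^3\tau$, the number $(\Gamma-3M)/(B-1)$ lies between $\tau$ and $(1+O(1/B))\tau$. For a large constant $B$, computing such a number is NP-hard. ∎

## Appendix B Probabilistic proofs

### B.1 Proof of Theorem 1

We may take the $\omega_i$ to be integers: approximate them from below by rationals, and then rescale $\omega$, $t$ and $z$ together. Fix $y$ with $\mathcal V_y\ne\emptyset$. By a union bound, it suffices to prove
$$\Pr\Big[y^\star=y,\ \sum_i\omega_iY_i>z\Big]\le\Pr[X_t>z]. \tag{8}$$

*Step 1: perturbation.* Fix $\eta>0$ and put $g_i(x,w)=\max_{j\in\mathcal P_i}f_j(x,y,w)$. Attach to each sample an independent uniform $\xi\in[0,1]$, and relax its constraint to $g_i(x,w)\le\eta\xi$. Replace the objective by $\phi(x)=c^\top x+\eta\|x\|^2$.

A finite family $\mathcal H$ of such constraints almost surely has a unique optimizer $x(\mathcal H)$ in $\mathcal V_y$. Let $v_i(x)=\Pr[g_i(x,w)>\eta\xi]$.

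Because $\xi$ has a density, almost surely no $h\in\mathcal H$ is active at $x(\mathcal H\setminus h)$. So removing any constraint that is active at $x(\mathcal H)$ changes the optimizer and strictly lowers $\phi$.

*Step 2: active constraints.* Let $S_i$ be the number of constraints of block $i$ that are active at $x(\mathcal H)$. We claim that, almost surely,
$$S_1+\dots+S_i\le d_i\quad\text{for all }i. \tag{9}$$
This is the support rank argument of [3], applied to a union of blocks.

Let $\mathcal B$ be the set of active constraints of the first $i$ blocks. Let $\pi$ be the orthogonal projection onto $U=\sum_{j\in\mathcal P_1\cup\dots\cup\mathcal P_i}U_j$. Consider the following convex subsets of $U$:
$$D_0=\pi\{x\in\mathcal V_y:x\text{ satisfies }\mathcal H\setminus\mathcal B,\ \phi(x)<\phi(x(\mathcal H))\},$$
$$D_h=\{x\in U:x\text{ satisfies }h\},\qquad h\in\mathcal B.$$
The constraints in $\mathcal B$ depend only on $\pi x$, so by optimality these sets have no common point. If $D_h$ is omitted, the others contain $\pi x(\mathcal H\setminus h)$. If $D_0$ is omitted, the others contain $\pi x(\mathcal H)$. Helly's theorem gives $|\mathcal B|+1\le\dim U+1$, which is (9).

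*Step 3: a moment identity.* A subfamily $\mathcal B$ is the full active set of $\mathcal H$ exactly when all its members are active at $x(\mathcal B)$ and all other constraints hold strictly there. This is because deleting inactive constraints does not change the optimizer of a strictly convex program.

For $s$ satisfying (9), draw a family $\mathcal B$ with $s_i$ constraints from block $i$. Let $F_s$ be the law of $v(x(\mathcal B))$, restricted to the event that all of $\mathcal B$ is active. The measure $F_s$ does not depend on $\mathbb K$. For sample sizes $\mathbb K$, the joint law of $S$ and $v=v(x(\mathcal H))$ is
$$\Pr[S=s,\ v\in dv]=\prod_i\binom{K_i}{s_i}(1-v_i)^{K_i-s_i}\,F_s(dv). \tag{10}$$

Put $Z_\eta=-\sum_i\omega_i\ln(1-v_i)\in[0,\infty]$. List the numbers $\omega_i/(K_i-j)$, $0\le j<S_i$, in increasing order of $i$ and then of $j$. Pad the list with zeros to obtain $\tau_1,\dots,\tau_d$. If entry $l$ comes from the pair $(i,j)$, then $j\le l-1$, and $l\le d_i$ by (9). Hence $\tau_l\le t_l$ by (1).

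For an integer $k\ge1$, the law (10) with sample sizes $K_i+k\omega_i$ has total mass one. Since
$$\binom{K+a}{s}\Big/\binom Ks=\prod_{j=0}^{s-1}\Big(1+\frac a{K-j}\Big),$$
this says that, under the original sample sizes,
$$\mathbb E\Big[e^{-kZ_\eta}\prod_{l=1}^d(1+k\tau_l)\Big]=1. \tag{11}$$

*Step 4: domination.* Given the samples, let $\chi_l$ be independent Bernoulli variables with means $1-\tau_l/t_l$. Put $W=\sum_l\chi_lt_lE_l\ge0$, with fresh exponentials $E_l$. The conditional expectation of $e^{-kW}$ is
$$\prod_l\Big(\frac{\tau_l}{t_l}+\frac{1-\tau_l/t_l}{1+kt_l}\Big)=\prod_l\frac{1+k\tau_l}{1+kt_l}.$$
By (11), for every integer $k\ge1$,
$$\mathbb Ee^{-k(Z_\eta+W)}=\prod_l(1+kt_l)^{-1}=\mathbb Ee^{-kX_t}.$$
A law on $[0,1]$ is determined by its moments. So $Z_\eta+W$ has the law of $X_t$, and $\Pr[Z_\eta>z]\le\Pr[X_t>z]$.

*Step 5: removing the perturbation.* Keep the samples fixed and let $\eta\to0$ along a sequence. Write $x_\eta$ for the perturbed optimizer. On the event $y^\star=y$, the point $x^\star$ is feasible for every perturbed program, so $c^\top x_\eta\le c^\top x^\star+\eta\|x^\star\|^2$.

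Every cluster point of $x_\eta$ is thus feasible and optimal for the original program. By compactness and uniqueness, $x_\eta\to x^\star$. Continuity of $g_i$ in $x$ and Fatou's lemma give $\liminf v_i(x_\eta)\ge V_i^\star$.

On the event in (8), we therefore have $Z_\eta>z$ for all sufficiently small $\eta$ in the sequence. Fatou's lemma and Step 4 now give (8). ∎

### B.2 Proof of Proposition 1

By extending a basis block by block, choose a basis $a_1,\dots,a_d$ of $U=\sum_jU_j$ with $a_l\in U_{j(l)}$ for some $j(l)\in\mathcal P_{i(l)}$. Choose distinct numbers $M_y>\bar\epsilon$, one for each $y\in\{0,1\}^b$, and set
$$\mathcal V_y=\{x\in U:0\le a_l^\top x\le M_y\text{ for all }l\},\qquad c=-\sum_la_l .$$
Let $w=(w_{l,y})$ have independent exponential entries with mean one. With $\pi_j$ the orthogonal projection onto $U_j$, define
$$f_j(x,y,w)=\max\Big\{\|\pi_jx\|-L,\ \max_{l:\,j(l)=j}\big(a_l^\top x-w_{l,y}\big)\Big\}.$$
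Here $L$ is so large that the first term is negative on $\mathcal V$. That term only ensures that the subspace of row $j$ is exactly $U_j$. The point $x=0$ is always feasible.

For fixed $y$, the unique optimizer sets $a_l^\top x$ to the minimum of $M_y$ and the $K_{i(l)}$ sampled values of $w_{l,y}$. The resulting sums $Z_y=\sum_la_l^\top x$ are independent, and $Z_y$ has the law of $\sum_l\min(M_y,t_lE_l)$. Its only atom is at $dM_y$, so almost surely there are no ties between different $y$.

Since $M_y>\bar\epsilon$, we have $\Pr[Z_y>\bar\epsilon]=\psi$. The program selects the largest $Z_y$, and $V^\star=1-\exp(-\max_yZ_y)$. The formula follows. ∎

### B.3 Proof of Proposition 2

By (2), $d_i/k_i\le\sum_{j\le i}\delta_j/k_j\le q\epsilon<0.127$. Hence $K_i\ge d_i$, and
$$K_i-l+1>k_i-l\ge0.873\,k_i\quad\text{for }l\le d_i. \tag{12}$$

We use three estimates. For $0\le\theta<1/\max_lt_l$ and any index $l_0$, conditioning on the other exponentials gives
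$$\ln\Pr[X_t>z]\le-\theta z-\sum_{l\ne l_0}\ln(1-\theta t_l), \tag{13}$$
because $\Pr[t_{l_0}E_{l_0}>s]\le e^{-\theta s}$ for every real $s$. Next,
$$-\ln(1-qs)\le s\quad\text{for }0\le s\le1, \tag{14}$$
$$-\ln(1-qs/0.873)\le s\quad\text{for }0\le s\le2/3. \tag{15}$$
Both follow by convexity from their endpoints. For (15), note that $2q/(3\cdot0.873)<0.483<1-e^{-2/3}$.

*Case 1: $P=1$.* Write $k=k_1$, $K=K_1$ and $a=q\epsilon$, so that $ka\ge\ell+d-1$. With $t_l=1/(K-l+1)$, the variable $X_t$ has the law of the $d$-th smallest of $K$ exponentials. Theorem 1 at $z=\bar\epsilon$ and Markov's inequality give
$$2^{-b}\Pr[V^\star>\epsilon]\le\Pr[\mathrm{Bin}(K,\epsilon)\le d-1]\le e^{d-1}(1-a)^K .$$
If $d\ge2$, then $ka\ge2$, so $K\ge k(1-a/2)$. Since $-\ln(1-a)\ge a/(1-a/2)$, the right side is at most $e^{d-1-ka}\le e^{-\ell}$.

If $d=1$, then $k\ge1/a>e$, so $K\ge k-1\ge qk$. The binomial probability is $(1-\epsilon)^K\le e^{-ka}\le e^{-\ell}$.

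*Case 2: $P\ge2$ and $k_2\le2k_1$.* Take $\omega_i=1$ and $t_l=1/(0.873\,k_{i(l)})$. Condition (1) follows from (12). Put $h=(1/k_1+1/k_2)^{-1}$, so that $1/2\le h/k_1\le2/3$. Apply (13) with $\theta=qh$ and $l_0=1$, and then (15) and (2):
$$\ln\Pr[X_t>\epsilon]\le-qh\epsilon+h\sum_i\frac{\delta_i}{k_i}-\frac h{k_1}\le-\bar\lambda_P-\frac12=-\ell .$$
Theorem 1 gives $\Pr[V^\star>\epsilon]\le2^be^{-\ell}=\beta$.

*Case 3: $P\ge2$ and $k_2>2k_1$.* Put $\sigma=d_1/k_1<0.127$. Take $\omega_1=1-\sigma$, and $\omega_i=1$ for $i\ge2$. Let
$$t_l=\frac{1-\sigma}{k_1-l}\quad(l\le d_1),\qquad t_l=\frac1{0.873\,k_{i(l)}}\quad(l>d_1).$$
Condition (1) again follows from (12). For $l\le d_1$ and $i\ge2$, it uses $t_l\ge0.873/k_1\ge1/(0.873\,k_i)$.

The tangent to the concave function $1-e^{-Y}$ at $Y=-\ln(1-\sigma)$ gives
$$V_1^\star\le a+\omega_1Y_1,\qquad a:=\sigma+(1-\sigma)\ln(1-\sigma)\ge0 .$$
So $V^\star>\epsilon$ implies $\sum_i\omega_iY_i>\epsilon-a$. Also, $\sum_{l=0}^{d_1-1}(k_1-l)^{-1}\le-\ln(1-\sigma)$ by comparison with an integral. Therefore
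$$k_1\sum_{l=1}^{d_1-1}t_l\le d_1-k_1a-(1-\sigma).$$

Apply (13) with $\theta=qk_1$ and $l_0=d_1$. For $l<d_1$ we have $k_1t_l\le1$ and use (14). For $l>d_1$ we have $k_1/k_{i(l)}<1/2$ and use (15). Together with (2), this gives
$$\begin{aligned}\ln\Pr[X_t>\epsilon-a]&\le-qk_1(\epsilon-a)+d_1-k_1a-(1-\sigma)+k_1\sum_{i\ge2}\frac{\delta_i}{k_i}\\&\le-\bar\lambda_P-(1-\sigma)\le-\ell .\end{aligned}$$
Theorem 1 again gives $\Pr[V^\star>\epsilon]\le\beta$. ∎
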